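# Sharp High-Dimensional Query Thresholds for Smooth Tasks That Are Convex Outside a Set of Small Volume

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convexity index $C(f)$ of a task is the fraction of the search space on which its Hessian is positive definite. It was introduced to interpret experiments in evolutionary multitasking, but what it guarantees has not been examined. In this paper we determine its worst-case meaning in high dimension. We consider $\ell$-gradient Lipschitz tasks on a $d$-dimensional ball of radius $Rv$, with a global optimum in the concentric ball of half that radius and with $1-C(f)\le R^{-d}$. We count the value-and-gradient queries needed to reach error $\epsilon\ell v^2$, for large fixed $R$ and $d\to\infty$. For $\epsilon>1/2$ the number is bounded in $d$, and for $\epsilon<1/2$ it is exponential in $d$. It equals $R^{(\gamma+o(1))d}$, where the $o(1)$ term vanishes as $R$ grows. The exponent $\gamma$ is $0$ for $\epsilon\ge1/3$, is $\log_{4/3}(1/(3\epsilon))$ for $1/4\le\epsilon\le1/3$, and takes the blind-search value $1$ for $\epsilon\le1/4$. For two such tasks with a $\xi\ell$-strongly convex sum, $0<\xi<1$, knowledge transfer replaces the size of the search space by the distance between the optimums, and lowers the thresholds by at most a factor $1-\xi$.**

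***Index Terms*—Evolutionary multitasking, convexity index, global optimization, query complexity, Gaussian smoothing.**

## I. INTRODUCTION

Evolutionary multitasking (EMT) [1] optimizes several tasks in one population, so that an easy task can guide the search on a hard one. To explain when this works, one needs a way of saying how hard a non-convex task is.

Liu *et al.* [2] proposed such a measure together with their algorithm MFEA-DGD. They bound the error of diffusion gradient descent (DGD) when the sum of the tasks is strongly convex. They then interpret their experiments through two numbers: the distance between the optimums of twin tasks, and the fraction $C(f)$ of the search space on which the Hessian of a task is positive definite. The second number, which we call the convexity index, does not enter their theorem. This raises a natural question. If the index of a smooth task is all that we know about its shape, how accurately can the task be minimized, and at what cost?

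Global minimization of smooth functions is exponentially hard in general [3], and several restricted kinds of non-convexity have been studied (see Table I). Ma *et al.* [4] considered $\ell$-gradient Lipschitz functions that are strongly convex outside a ball of radius $v$. They showed that these are within $O(\ell v^2)$ of a convex function, and that an error below a small constant times $\ell v^2$ needs exponentially many queries. De *et al.* [5] bounded an exceptional set only by its volume, as we do. Their objective is convex, however, and the exceptional set carries corrupted oracle values. A task with a large index need not agree with a convex function outside its non-convex set. Other analyses assume uniform closeness to a convex function [6], [7], or study the convexity produced by smoothing [8], [9]. To our knowledge, no earlier work gives a sharp threshold or exponent in terms of the volume of the non-convex set.

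TABLE I: Related models of non-convexity

| Model | Main conclusion | Reference |
|---|---|---|
| Strongly convex outside a ball | Exponential cost below an unsharp multiple of $\ell v^2$ | [4] |
| Convex, with values corrupted on a set of bounded volume | Attainable distance to the optimum, up to constant factors | [5] |
| Uniformly close to a convex function | Size of the tolerable perturbation | [6], [7] |
| Locally convex after smoothing | Convergence of smoothing methods | [8], [9] |

In this study, we answer the question for a ball-shaped search space of high dimension. The error is measured in units of $\ell v^2$, where $v$ is the radius of a ball with the permitted non-convex volume. The search space is large compared with $v$, and the optimum lies in its inner half. The main contributions are as follows:

- We show that the threshold between polynomial and exponential query complexity is exactly $1/2$. Gaussian smoothing attains it.
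- We compute the exponent of the complexity relative to blind search at every accuracy. It is $0$ down to error $1/3$, and then rises to $1$ at error $1/4$.
- We carry the bounds over to twin tasks with a strongly convex sum, which gives a worst-case meaning to both numbers used in [2].

Section II collects preliminaries, and Section III states the results. Section IV presents the algorithms, Section V constructs the hard test problems, and Section VI concludes. The proofs for Sections II and IV are in the appendices. Table II lists the notation.

TABLE II: Notation

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$, $\Vert A\Vert$, $\Vert A\Vert_F$ | Euclidean, operator and Frobenius norms |
| $B_r$ | Closed ball of radius $r$ about the origin |
| $\mathcal L$, $\omega_d$ | Lebesgue measure, and $\mathcal L(B_1)$ in $\mathbb R^d$ |
| $Q^\circ$ | The polar set $\{x:\langle x,y\rangle\le1\text{ for all }y\in Q\}$ |
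| $\zeta$ | Gaussian vector with mean $0$ and covariance $I/d$ |
| $a_+$ | $\max\{a,0\}$ |

## II. PRELIMINARIES

### A. Convexity index

For a bounded search space $\Theta$, the index of [2] is

$$C(f)=\frac{\mathcal L(\{x\in\Theta:\nabla^2f(x)\succ0\})}{\mathcal L(\Theta)}.$$

Suppose that $\Theta=B_{Rv}$ and that $\nabla f$ is $\ell$-Lipschitz. Replacing $f(x)$ by $f(vx)/(\ell v^2)$ preserves the index, so we take $\ell=v=1$ from now on. The condition $1-C(f)\le R^{-d}$ then says that the non-convex set

$$V_f=\{x\in B_R:\nabla^2f(x)\not\succ0\}$$

has volume at most $\omega_d$. Its shape and position are arbitrary and unknown.

### B. Gaussian smoothing

Evolution strategies (ES) [10] minimize the mean fitness of a Gaussian population. For a symmetric matrix $A$, put

$$\Phi(x,A)=\mathbb E f(x+A\zeta),\qquad \|(x,A)\|^2=|x|^2+\operatorname{tr}(A^2)/d .$$

It is known that $\Phi$ inherits convexity [11] and smoothness [12] from $f$. In our setting, convexity survives approximately as long as the population is too voluminous to fit into $V_f$. Fix $s\in(1,3/2]$ and $R\ge16$, let $\Omega=B_{3R/4}$, and define

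$$\mathcal K=\{(x,A):x\in\Omega,\ 0\prec A\preceq (R/8)I,\ \det A\ge s^d\}.$$

This set is compact and convex, with diameter at most $2R$.

**Lemma 1.** *Let $f\in C^2(\mathbb R^d)$, $\|\nabla^2f\|\le1$ and $\mathcal L(V_f)\le\omega_d$. There is a sequence $\kappa_d\to0$, depending only on $s$, such that:*

*(a) $\nabla\Phi$ is $1$-Lipschitz, and $|\Phi(x,A)-f(x)|\le\operatorname{tr}(A^2)/(2d)$;*

*(b) $\nabla^2\Phi\succeq-\kappa_dI$ on $\mathcal K$;*

*(c) if $(x,A),(x,A')\in\mathcal K$ and $A^2\preceq A'^2$, then $\Phi(x,A)\le\Phi(x,A')+\kappa_dR^2$.*

### C. Two standard tools

The first is the bound for projected stochastic gradient descent [13]. Let $w_{t+1}$ be the projection of $w_t-\eta g_t$ onto a compact convex set of diameter at most $2R$. Suppose that $\mathbb E\|g_t\|^2\le\Gamma^2$ and $\eta=2R/(\Gamma\sqrt n)$. Then every $w$ in the set satisfies

$$\frac1n\sum_{t=1}^n\mathbb E\langle g_t,w_t-w\rangle\le\frac{2R\Gamma}{\sqrt n}.\tag{1}$$

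The second is the Blaschke–Santaló inequality [14]. A convex body $Q\subset\mathbb R^d$ with centroid $0$ satisfies

$$\mathcal L(Q)\,\mathcal L(Q^\circ)\le\omega_d^2.\tag{2}$$

## III. COMPLEXITY THRESHOLDS AND THEIR APPLICATION TO TWIN TASKS

### A. Complexity of one task

Let $\mathcal F(d,R)$ be the class of tasks that satisfy the following assumptions.

**Assumption 1.** *$f\in C^2(\mathbb R^d)$ and $\|\nabla^2f\|\le1$ everywhere.*

**Assumption 2.** *$f$ attains its global minimum $f^*$ at a point $x^*\in B_{R/2}$.*

**Assumption 3.** *$1-C(f)\le R^{-d}$ on the search space $\Theta=B_R$.*

**Definition 1.** *A query at $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$. Let $N(d,R,\epsilon)$ be the least number of queries with which a randomized algorithm can, for every $f\in\mathcal F(d,R)$, output a point with $f(x)\le f^*+\epsilon$ with probability at least $2/3$.*

Define $D(\gamma)=3^{\gamma-1}4^{-\gamma}$, which decreases from $1/3$ to $1/4$ on $[0,1]$, and

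$$\gamma(\epsilon)=\begin{cases}0,&\epsilon\ge1/3,\\[2pt] \log_{4/3}\dfrac1{3\epsilon},&1/4\le\epsilon\le1/3,\\[4pt] 1,&0<\epsilon\le1/4.\end{cases}$$

Thus $D(\gamma(\epsilon))=\epsilon$ in the middle range.

**Theorem 1.** *In each statement, $d$ is sufficiently large in terms of the other parameters.*

*(i) If $\epsilon>1/2$ and $R\ge16$, then $N(d,R,\epsilon)\le K_\epsilon R^4$, where $K_\epsilon$ depends only on $\epsilon$.*

*(ii) If $0<\epsilon<1/2$, there are $c,R_0>0$, depending only on $\epsilon$, such that $N(d,R,\epsilon)\ge e^{cd}$ for $R\ge R_0$.*

*(iii) For all $\epsilon,\delta>0$ there is $R_0$ such that, for $R\ge R_0$,*

$$R^{(\gamma(\epsilon)-\delta)d}\le N(d,R,\epsilon)\le R^{(\gamma(\epsilon)+\delta)d}.$$

The upper bounds are proved in Section IV and the lower bounds in Section V.

**Remark 1.** *(Interpretation)* The number $R^d$ is the cost of hitting a set of relative volume $R^{-d}$ by uniform sampling. Below error $1/4$, convexity everywhere else saves nothing in this exponent. Part (ii) also shows that a lower bound on $C(f)$ gives no polynomial guarantee at small errors $\epsilon\ll R^2$ unless it is exponentially close to $1$. This is a worst-case statement, and it does not concern the particular benchmarks of [2].

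**Remark 2.** *(The constants)* A well of radius $r$ with slope $b$ at its rim has depth at most $r^2/4+br/2-b^2/4$. A flat rim allows depth $r^2/4$, and the steepest rim allows $r^2/2$. If the same slope is visible elsewhere in the landscape, descending it gains $b^2/2$, so at most $r^2/3$ stays hidden. With $\gamma d$ flat directions and $(1-\gamma)d$ sloped ones, the volume constraint produces the geometric mean $D(\gamma)$. The well can then be placed at about $R^{\gamma d}$ positions.

**Remark 3.** *(Oracles)* The lower bounds hold even if a query returns all derivatives. The upper bounds hold with function values alone at the price of a factor $d+1$, since finite differences add an arbitrarily small bias to (1).

### B. Twin tasks

Fix $\xi\in(0,1)$ and $L\ge R$. Consider pairs $(f_1,f_2)$ with the following properties. Each task satisfies Assumption 1 and has a positive definite Hessian outside a subset of $\mathbb R^d$ of volume at most $\omega_d$. The two tasks have global minimizers in $B_L$ at distance at most $R$ from each other. As in [2], $\nabla^2(f_1+f_2)\succeq\xi I$. Let $N_2$ be the number of queries needed to solve both tasks to error $\epsilon$ with probability at least $2/3$.

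**Corollary 1.** *We have $N_2\le4N(d,4R/\xi,\epsilon)+O(\xi^{-1}\log(2L/R))$. The lower bounds in Theorem 1(ii) and (iii) hold for $N_2$ with $\epsilon/(1-\xi)$ in place of $\epsilon$.*

*Proof.* The minimizer $\bar x$ of the sum satisfies $\xi|\bar x-x_1^*|\le|\nabla f_2(x_1^*)|\le R$, and likewise for $x_2^*$. Gradient descent on the sum comes within $R/\xi$ of $\bar x$ in $O(\xi^{-1}\log(2L/R))$ steps. With that point as origin, both tasks lie in $\mathcal F(d,4R/\xi)$. Solve each task twice and keep the better result. The failure probability is at most $2/9$.

For the lower bounds, let $f_1$ be $1-\xi$ times a test problem of Section V, and let $f_2=|x|^2/2$. The non-convex sets of these problems have volume at most $\omega_d$ in all of $\mathbb R^d$, so the pair is admissible. Queries to $f_2$ carry no information. ∎

The DGD bound of [2] leaves an error of order $\xi^{-2}R^2$ for such pairs. Under the volume condition and in high dimension, any error above $1/2$ is reachable in polynomially many queries, however far apart the optimums are. For large $R$, no form of knowledge transfer achieves this below $(1-\xi)/2$.

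## IV. PROPOSED ALGORITHMS

The method has two components. An ES with a volume constraint succeeds when the task is flat in many directions near its optimum. A randomized lattice search succeeds when it is not. We run both and keep the best point.

### A. Volume-constrained evolution strategy

**Algorithm 1** Volume-Constrained ES

**Input:** a compact convex set $\mathcal K'\subseteq\mathcal K$, step size $\eta$, number of steps $n$

1. Choose any $(x,A)\in\mathcal K'$.
2. Repeat $n$ times: draw $\zeta$, query $g=\nabla f(x+A\zeta)$, and replace $(x,A)$ by the projection onto $\mathcal K'$ of $\big(x-\eta g,\ A-\tfrac{\eta d}{2}(g\zeta^T+\zeta g^T)\big)$.

**Output:** the best queried point

**Lemma 2.** *Let $f\in\mathcal F(d,R)$, and suppose that $\min_{\mathcal K'}\Phi\le f^*+\epsilon'$ with $\epsilon'<\epsilon$. For large $d$, independent runs of Algorithm 1 reach error $\epsilon$ with probability at least $2/3$ in $O(dR^4)$ queries. If $A$ is constant on $\mathcal K'$, then $O(R^4)$ queries suffice. The implied constants depend only on $\epsilon$ and $\epsilon'$.*

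Theorem 1(i) follows. Choose $s$ with $s^2/2<\epsilon$ and take $\mathcal K'=\Omega\times\{sI\}$. Lemma 1(a) gives $\Phi(x^*,sI)\le f^*+s^2/2$.

### B. Flat and curved optimums

Adapting the matrix $A$ does better than $1/2$, unless the task is curved in many directions.

**Proposition 1.** *Let $\gamma,\delta\in(0,1)$. There is $M=M(\gamma,\delta)\ge16$ such that, for $R\ge8M$ and large $d$, every $f\in\mathcal F(d,R)$ satisfies at least one of the following.*

*(Flat) $\min_{\mathcal K}\Phi\le f^*+s^2D(\gamma)+\delta$.*

*(Curved) For some $A$ with $2I\preceq A\preceq MI$, the quadratic form $\mathbb E\nabla^2f(x^*+A\zeta)$ is at least $2M^{-2}|\cdot|^2$ on a subspace of dimension at least $(1-\gamma)d$.*

### C. Tilted lattice search

In the curved case, a random linear tilt has a fair chance of making $x^*$ nearly optimal for a function with small sublevel sets. We search these sets exhaustively. A *cell* is a closed cube of side $d^{-1/2}$ centered at a point of $d^{-1/2}\mathbb Z^d$. Two cells are neighbors if they touch.

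**Algorithm 2** Tilted Lattice Search

**Input:** $M$, budget $W$

Repeat the following trial $W$ times.

1. Draw $p$ uniformly from $B_{M+3}$, and put $h(x)=f(x)+|x|^2/(2R)-\langle p,x\rangle$.
2. Run $O(R^4)$ steps of projected stochastic gradient descent on $\Omega$ for $\mathbb Eh(x+2\zeta)$. Let $x_0$ be the average iterate.
3. Search breadth-first from a cell containing $x_0$. Accept a cell if its center $x$ lies in $\Omega$ and $h(x)\le h(x_0)+6M^2$, and continue to the neighbors of accepted cells. Abort the trial if more than $W$ cells are accepted.

**Output:** the queried point with the smallest value of $f$

**Proposition 2.** *There is $K=K(M,\delta)$ with the following property. Suppose that $f\in\mathcal F(d,R)$ is in the curved case, that $R$ is large in terms of $M$, and that $d$ is large. Then Algorithm 2 with $W=\lceil K^dR^{(\gamma+\delta)d/2}\rceil$ reaches error $1/8$ with probability at least $2/3$.*

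We can now prove the upper bound in Theorem 1(iii). For $\epsilon>1/4$, take $\gamma\in(\gamma(\epsilon),1)$, so that $D(\gamma)<\epsilon$. Choose $s$ and a small $\delta'$ with $s^2D(\gamma)+\delta'<\epsilon$. By Lemma 2 and Propositions 1 and 2, one of the two algorithms succeeds. Together they use

$$O(dR^4)+W\big(O(R^4)+3^d(W+1)\big)\le K_1^dR^{(\gamma+\delta')d}$$

queries, with $K_1$ independent of $R$. Now take $\gamma$ close to $\gamma(\epsilon)$, $\delta'$ small and $R$ large.

For $\epsilon\le1/4$, query all points of $\sqrt{\epsilon/d}\,\mathbb Z^d$ in $B_{R/2+1}$. One of them has error at most $\epsilon/8$. Since $d^{d/2}\omega_d\le(2\pi e)^{d/2}$, there are at most $(O(R/\sqrt\epsilon))^d$ such points.

## V. HARD TEST PROBLEMS

Two questions remain.

1) Q1: Can a polynomial number of queries give an error below $1/2$?
2) Q2: Can the exponent $\gamma(\epsilon)$ be lowered?

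We answer both negatively by hiding a well at a random position, a standard device [3], [4]. The difficulty lies in making the well as deep as its non-convex volume permits.

### A. Hiding a well

**Lemma 3.** *Fix $\epsilon'>\epsilon>0$ and $R$. Let $f_0\ge0$ and a random function $\tilde f$ have $1$-Lipschitz gradients. Suppose that:*

*(a) $\min\tilde f\le-\epsilon'$, and $\tilde f\ge0$ outside $B_{R/3}$;*

*(b) $\tilde f$ is locally convex outside a compact set $U$ with $\mathcal L(U+B_{1/d})\le\omega_d$;*

*(c) $\tilde f=f_0$ outside a closed set $E$, and $\Pr(x\in E+B_{1/d})\le\pi_0$ for every $x$.*

*Then $N(d,R,\epsilon)+1\ge2/(3\pi_0)$ for large $d$.*

*Proof.* Replace each function $f$ by $\big(f*\varrho+|x|^2/(2d)\big)/(1+1/d)$, where $\varrho$ is a smooth symmetric probability density supported in $B_{1/d}$. For large $d$, the new $\tilde f$ belongs to $\mathcal F(d,R)$ and has minimum below $-\epsilon$. The new $f_0$ is nonnegative, and the two agree outside $E+B_{1/d}$.

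Run an algorithm with $N$ queries on $f_0$. With probability at least $1-(N+1)\pi_0$, its queries and its output all avoid $E+B_{1/d}$. In that event it behaves identically on $\tilde f$, outputs a point of nonnegative value, and fails. ∎

### B. Q1: A well at the end of a tube

We let the slope at the rim build up along a tube, without raising the rim itself by much. The possibility of doing so is related to Drori's observation [15] that the usual inequalities for smooth convex functions fail on a half-plane.

Fix a small $\nu>0$ and put $T=2e^{1/\nu}-2$. On $[0,T]$ define

$$\phi(\tau)=\nu\log\frac{T+2}{T+2-\tau},\qquad \psi''=-(1-\nu)\phi\phi'',\quad\psi(0)=0,\quad\psi'(0)=\nu/T.$$

Then $\phi$ is convex and increases from $0$ to $1$, and $|\psi''|\le\phi''\le\nu/4$. Since $(T-\tau)\phi''=\phi'-2\phi''$ and $\phi'(T)=\nu/2$,

$$\tfrac12-\nu\le\int_0^T(T-\tau)\phi\phi''\,d\tau\le\tfrac12 .$$

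Hence $\psi\ge-1/2$ and $\psi(T)\le-1/2+5\nu/2$. For a unit vector $u$, write $w=|x-\tau u|$ and set

$$J(x,\tau)=\frac{1-\nu}2\big(w-1+\phi(\tau)\big)_+^2+\frac\nu2w^2+\psi(\tau),$$

$$f_u(x)=\min_{0\le\tau\le T}J(x,\tau),\qquad f_0(x)=J(x,0).$$

The function $f_0$ is nonnegative and does not depend on $u$.

*Smoothness.* Each $J(\cdot,\tau)$ is a convex combination of half squared distances to a ball and to a point, plus a constant. It therefore has a $1$-Lipschitz gradient, so $f_u-|x|^2/2$ is concave. The first term of $J$ is jointly convex in $(x,\tau)$. So is $\nu w^2/2+\psi(\tau)+|x|^2/2$, because $|\psi''|\le\nu/(1+\nu)$. Partial minimization shows that $f_u+|x|^2/2$ is convex. Thus $\nabla f_u$ is $1$-Lipschitz.

*Convexity outside a tube.* For $w\ge1$, the function $\frac{1-\nu}2(w-1+\phi)^2+\psi$ is nondecreasing in $w$. Its Hessian in $(w,\tau)$ is

$$(1-\nu)\begin{pmatrix}1&\phi'\\ \phi'&\phi'^2+(w-1)\phi''\end{pmatrix}\succeq0 .$$

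So $J$ is jointly convex on $O\times[0,T]$ for every ball $O$ that misses the tube $[0,Tu]+B_1$. Hence $f_u$ is locally convex outside this tube.

*Depth.* We have $f_u(Tu)\le\psi(T)\le-1/2+5\nu/2$. Also $J\ge\nu w^2/2-1/2$, so $f_u\ge0$ outside $B_{T+\nu^{-1/2}}$.

*Invisibility.* Put $\rho=(1-\nu)\phi'(0)\le1/T$, $t=\langle x,u\rangle$ and $m=(|x|-1)_+$. If $t\le\rho\max\{|x|,1\}=\rho(1+m)$, then

$$\partial_\tau J(x,0)\ge(1-\nu)m(\phi'(0)-\rho)-\nu\rho(1+m)+\nu/T=\nu(1/T-\rho)\ge0 .$$

The function $J(x,\cdot)$ is convex by the smoothness step, so $f_u(x)=f_0(x)$ at these points.

Now let $u$ be uniform on the sphere. Put $\lambda=1-\nu$, and rescale both functions by $f\mapsto\lambda^2f(\cdot/\lambda)$. For $\epsilon<1/2$, small $\nu$ and large $R$, condition (a) of Lemma 3 holds. The rescaled tube, enlarged by $B_{1/d}$, has volume at most $(\lambda+1/d)^{d-1}(1+T\sqrt d)\,\omega_d$. This gives (b) for large $d$.

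Finally, take $E=\{x:t\ge\rho\max\{|x|,\lambda\}\}$. For large $d$, every point of $E+B_{1/d}$ is nonzero and satisfies $t\ge\rho|x|/2$. The spherical cap bound gives (c) with $\pi_0=e^{-d\rho^2/8}$. This proves Theorem 1(ii). ∎

### C. Q2: A well in a flat valley

For $\epsilon\ge1/3$, the lower bound in Theorem 1(iii) only says that some query is needed, which is clear for large $R$. Let $\epsilon<1/3$, and choose $\gamma\in(0,\gamma(\epsilon))$ and $\Delta\in(\epsilon,D(\gamma))$. Put $k=\lfloor\gamma d\rfloor$, $m=d-k$ and $a^2=\frac43(1-\gamma)\Delta$. For $x=(y,z)\in\mathbb R^m\times\mathbb R^k$, define

$$f_0(x)=\tfrac12(|y|-a)_+^2 .$$

We insert the well by a convex envelope, following the extension method of [16]. With a star denoting the convex conjugate, let

$$g_0=f_0+\tfrac12|x|^2,\qquad g_1=|x|^2-\Delta,\qquad g=(\max\{g_0^*,g_1^*\})^*,\qquad f_1=g-\tfrac12|x|^2 .$$

*Smoothness and depth.* The functions $g_0,g_1$ are convex with $2$-Lipschitz gradients. Their conjugates are therefore $\frac12$-strongly convex, and so is the maximum of the conjugates. Hence $g$ is convex with a $2$-Lipschitz gradient, and $\nabla f_1$ is $1$-Lipschitz. Since $g\le\min\{g_0,g_1\}$, we have $f_1(0)\le-\Delta$.

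*Extent of the well.* Let $p=\nabla g_0(x)$. If $g_0^*(p)\ge g_1^*(p)$, then $g(x)\ge\langle p,x\rangle-g_0^*(p)=g_0(x)$, so $f_1(x)=f_0(x)$. With $b=(|y|-a)_+$,

$$g_0^*(p)-g_1^*(p)=\tfrac14|x|^2+\tfrac12b|y|-\tfrac34b^2-\Delta\ \ge\ a|y|-\tfrac34a^2+\tfrac14|z|^2-\Delta .$$

The last step is an equality for $|y|\ge a$, and reads $(|y|-a)(|y|-3a)\ge0$ otherwise. Thus $f_1$ equals the convex function $f_0$ outside

$$U_0=\{(y,z):a|y|+|z|^2/4\le(2-\gamma)\Delta\}.$$

*Volume.* With $\lambda=d/(2\Delta)$, Stirling's formula gives

$$\mathcal L(U_0)\le e^{\lambda(2-\gamma)\Delta}\int e^{-\lambda(a|y|+|z|^2/4)}\,dx=e^{(2-\gamma)d/2}\,\frac{m!\,\omega_m}{(\lambda a)^m}\Big(\frac{4\pi}\lambda\Big)^{k/2}=e^{o(d)}\Big(\frac\Delta{D(\gamma)}\Big)^{d/2}\omega_d .$$

The convex set $U_0$ lies between two centered balls whose radii do not depend on $d$. So $U_0+B_{1/d}\subseteq(1+O(1/d))U_0$, and its volume is below $\omega_d$ for large $d$. Its points also satisfy $|z|<2$.

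The ball of radius $R/4$ in $\mathbb R^k$ contains at least $(R/16)^k$ points at mutual distance at least $4$. Choose one of them, $z_0$, uniformly, and put $\tilde f(y,z)=f_1(y,z-z_0)$. As $f_0$ does not depend on $z$, Lemma 3 applies for large $R$ with $U=E=U_0+(0,z_0)$ and $\pi_0=(16/R)^k$. Therefore

$$N(d,R,\epsilon)+1\ge\tfrac23(R/16)^{\lfloor\gamma d\rfloor}.$$

Taking $\gamma$ close to $\gamma(\epsilon)$ completes the proof of Theorem 1. ∎

## VI. CONCLUSIONS

For smooth tasks on a large ball of high dimension, with the optimum in its inner half, the convexity index has an exact worst-case meaning. It fixes an error scale $\ell v^2$. Polynomial cost ends at one half of this scale, the exponent relative to blind search becomes positive at one third, and it reaches $1$ at one quarter.

Several cases are not settled here. We have not treated box-shaped search spaces, small dimensions, or polynomial solvability at $\epsilon=1/2$ itself. For $1/3<\epsilon<1/2$, we do not know whether the exponential rate stays bounded as $R$ grows.

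## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* The second derivative of $\Phi$ in the direction $(u,B)$ is $\mathbb E[X^T\nabla^2f(x+A\zeta)X]$, where $X=u+B\zeta$ and $\mathbb E|X|^2=\|(u,B)\|^2$. This and Taylor's formula give (a).

Let $(x,A)\in\mathcal K$. The set $A^{-1}(V_f-x)$ has volume at most $s^{-d}\omega_d$. Among sets of a given volume, the centered ball has the largest Gaussian measure. Moreover, $x+A\zeta\in B_R$ when $|\zeta|\le2$. So $\nabla^2f(x+A\zeta)\succ0$ except with probability at most

$$\pi_d=\Pr(|\zeta|\le1/s)+\Pr(|\zeta|>2)\to0 .$$

Every Gaussian vector satisfies $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. The Cauchy–Schwarz inequality now gives (b) with $\kappa_d=\sqrt{3\pi_d}$.

For $\Sigma\succ0$ and symmetric $S$, the heat equation gives

$$\frac{\partial}{\partial t}\Phi\big(x,(\Sigma+tS)^{1/2}\big)\Big|_{t=0}=\frac1{2d}\operatorname{tr}\big(S\,\mathbb E\nabla^2f(x+\Sigma^{1/2}\zeta)\big).\tag{3}$$

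Integrate (3) along the segment from $A^2$ to $A'^2$. The corresponding pairs stay in $\mathcal K$, so the averaged Hessian is at least $-\kappa_dI$ by (b). This proves (c). ∎

*Proof of Lemma 2.* The update direction is an unbiased estimate of $\nabla\Phi$. Since $|g|\le2R(1+|\zeta|)$, its second moment is at most $\mathbb E[|g|^2(1+d|\zeta|^2)]=O(dR^2)$. If $A$ is constant, the matrix component can be dropped, leaving $O(R^2)$.

By (1) and Lemma 1(b), the best queried point has expected error at most

$$\epsilon'+2R\Gamma/\sqrt n+2\kappa_dR^2 .$$

For large $d$ and $n$ of the stated order, this is at most $(\epsilon+\epsilon')/2$. By Markov's inequality, a run fails with probability at most $(\epsilon+\epsilon')/(2\epsilon)<1$. A constant number of runs therefore suffices. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

Here $o(1)$ refers to $d\to\infty$ with the other parameters fixed, uniformly in $f$.

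*Step 1: Finding flat directions.* Let $\Sigma$ maximize

$$\frac{\operatorname{tr}\Sigma}{dM^2}-\Phi(x^*,\Sigma^{1/2})\quad\text{subject to}\quad4I\preceq\Sigma\preceq M^2I .$$

Let $Z_0=\ker(\Sigma-M^2I)$. For $y\perp Z_0$, the matrix $\Sigma+tyy^T$ is feasible for small $t>0$. By (3),

$$y^T\,\mathbb E\nabla^2f(x^*+\Sigma^{1/2}\zeta)\,y\ge2M^{-2}|y|^2 .$$

If $\dim Z_0\le\gamma d$, we are in the curved case.

Otherwise, choose $Z\subseteq Z_0$ of dimension $\lceil\gamma d\rceil$. Put $\beta=\lceil\gamma d\rceil/d$ and $\alpha=1-\beta$. With $\Pi$ the orthogonal projection onto $Z$, define

$$G(r,t)=\Phi\big(x^*,r(I-\Pi)+t\Pi\big)-f^*,\qquad \|(r,t)\|^2=\alpha r^2+\beta t^2 .$$

In this norm $\nabla G$ is $1$-Lipschitz, and $0\le G(w)\le\|w\|^2/2$. Also $G$ is even in $r$, so $|G_r|\le\alpha|r|$. On the region

$$\mathcal D=\{(r,t)\in(0,M]^2:r^\alpha t^\beta\ge s\},$$

Lemma 1 shows that $G$ is convex and coordinatewise nondecreasing, up to $o(1)$.

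Comparing $\Sigma$ with $4I$ in the maximization gives $\Phi(x^*,\Sigma^{1/2})\le\Phi(x^*,2I)+1\le f^*+3$. Since $\Sigma\succeq4(I-\Pi)+M^2\Pi$, Lemma 1(c) yields $G(2,M)\le3+o(1)$.

*Step 2: Transporting the slope.* Let

$$(r_0,t_0)=s\sqrt{D(\beta)}\,(\sqrt3,2),\qquad t_1=\sqrt M,\qquad\lambda=M^{-1/2}.$$

Then $r_0\le3/2$, $t_0\le2$ and $r_0^\alpha t_0^\beta=s$. For $r\in[r_0,2]$ we have, coordinatewise and within $\mathcal D$,

$$(r,t_0)\le(r,t_1)\le(1-\lambda)(r,t_0)+\lambda(2,M).$$

By monotonicity and convexity, $e(r)=G(r,t_1)-G(r,t_0)$ lies between $-o(1)$ and $3\lambda+o(1)$. So $|e|\le4\lambda$ on $[r_0,2]$ for large $d$. Since $|e''|\le2$, Taylor's formula with step $\sqrt\lambda\le1/2$ gives $|e'(r_0)|\le9\sqrt\lambda$. Convexity in $t$, with $t_1-t_0\ge2$, gives $G_t(r_0,t_0)\le4\lambda$.

*Step 3: Bounding the depth.* Let $g=\nabla G(w)$. For every $w'$,

$$G(w)+\langle g,w'-w\rangle-\tfrac12\|w'-w\|^2\le G(w')\le\tfrac12\|w'\|^2 .$$

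The choice $w'=(w+g)/2$ gives a case of Le Gruyer's interpolation inequality [17]:

$$G(w)\le\tfrac14\|w\|^2+\tfrac12\langle g,w\rangle-\tfrac14\|g\|^2 .$$

Write $G_r(r_0,t_0)=\alpha b$, so that $|b|\le r_0$. At $w=(r_0,t_0)$ we obtain

$$G(r_0,t_0)\le\alpha\Big(\frac{r_0^2}4+\frac{br_0}2-\frac{b^2}4\Big)+\beta\frac{t_0^2}4+4\lambda .$$

Now take a gradient step in $r$ at height $t_1$, where $G_r(r_0,t_1)=\alpha b+e'(r_0)$. This gives

$$\begin{aligned}G(r_0-b,t_1)&\le G(r_0,t_0)+e(r_0)-b\big(\alpha b+e'(r_0)\big)+\alpha b^2/2\\&\le\alpha\Big(\frac{r_0^2}4+\frac{br_0}2-\frac{3b^2}4\Big)+\beta\frac{t_0^2}4+O(\sqrt\lambda)\\&\le\alpha\frac{r_0^2}3+\beta\frac{t_0^2}4+O(\sqrt\lambda)\\&=s^2D(\beta)+O(\sqrt\lambda).\end{aligned}$$

*Step 4: Restoring the volume constraint.* Take $M$ so large that $sM^{-\gamma/2}\le1$, and put $r_1=\max\{r_0-b,\,sM^{-\gamma/2}\}$. Then $r_1^\alpha t_1^\beta\ge sM^{-\gamma/2}M^{\beta/2}\ge s$, so $(r_1,t_1)\in\mathcal D$. Because $|G_r|\le|r|$, moving from $r_0-b\ge0$ to $r_1$ raises $G$ by at most $s^2M^{-\gamma}/2$. As $D(\beta)\le D(\gamma)$,

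$$\min_{\mathcal K}\Phi\le f^*+s^2D(\gamma)+O(M^{-1/4}+M^{-\gamma}),$$

with an absolute implied constant. For large $M$ this is the flat case. ∎

## APPENDIX C: PROOF OF PROPOSITION 2

We play a sublevel set against a set of slopes, in the spirit of Aleksandrov's estimate [18]. Let $A$ be the matrix of the curved case, and put

$$F=\Phi(\cdot,A),\qquad q(x)=F(x)+|x|^2/(2R),\qquad\gamma'=\gamma+\delta .$$

By Lemma 1, $|F-f|\le M^2/2$. For large $d$, also $I/(2R)\preceq\nabla^2q\preceq2I$ on $\Omega$. Define

$$P=\{p:q(x)\ge q(x^*)+\langle p,x-x^*\rangle-1\ \text{ for all }x\in\Omega\}.$$

This set is closed and convex. Testing with $|x-x^*|=1$ shows that $P\subseteq\nabla q(x^*)+B_2$. Since $|\nabla q(x^*)|\le M+1/2$, we have $P\subseteq B_{M+3}$.

*Step 1: Curvature persists near $x^*$.* The derivative of $\nabla^2F$ in a direction $u$ is the Jacobian of $x\mapsto\mathbb EY$, where $Y=\nabla^2f(x+A\zeta)u$. By Gaussian integration by parts, this Jacobian is $d\,\mathbb E[Y\zeta^T]A^{-1}$. The coordinates of $\sqrt d\,\zeta$ are orthonormal in $L^2$, and $|Y|\le|u|$. Bessel's inequality and $A\succeq2I$ therefore give

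$$\|\nabla^2F(x^*+u)-\nabla^2F(x^*)\|_F\le\sqrt d\,|u|/2 .$$

Let $|u|\le\rho=2\sqrt\delta/M^2$. At most $\delta d$ eigenvalues of this difference exceed $M^{-2}$ in absolute value. So $\nabla^2F(x^*+u)$ has at least $(1-\gamma')d$ eigenvalues that are at least $M^{-2}$.

*Step 2: There are many good tilts.* For $|u|\le\rho$, put $x=x^*+u$ and $H(u)=\nabla q(x)+R^{-1/2}u$. For $z\in\Omega$, strong convexity and smoothness give

$$q(z)\ge q(x)+\langle\nabla q(x),z-x\rangle+\frac{|z-x|^2}{4R},\qquad q(x)\ge q(x^*)+\langle\nabla q(x),u\rangle-|u|^2 .$$

Moreover, $|z-x|^2/(4R)\ge R^{-1/2}\langle u,z-x\rangle-|u|^2$. Combining these inequalities,

$$q(z)\ge q(x^*)+\langle H(u),z-x^*\rangle-3|u|^2,$$

so $H(u)\in P$.

The Jacobian of $H$ is symmetric and at least $R^{-1/2}I$, so $H$ is injective on $B_\rho$. By Step 1, its determinant is at least $M^{-2d}R^{-\gamma'd/2}$. Hence

$$\mathcal L(P)\ge(\rho/M^2)^dR^{-\gamma'd/2}\omega_d .\tag{4}$$

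Let $\bar p$ be the centroid of $P$, and put $Q=P-\bar p\subseteq B_4$. Call $p$ *good* if $p\in\bar p+Q/2$. By (4), a trial draws a good tilt with probability at least $K_2^{-d}R^{-\gamma'd/2}$, where $K_2=K_2(M,\delta)$.

*Step 3: Good tilts have small sublevel sets.* Fix a good $p$, and put

$$\tilde q(x)=q(x)-q(x^*)-\langle p,x-x^*\rangle,\qquad S_t=\{x\in\Omega:\tilde q(x)\le t\}.$$

Then $\tilde q\ge-1$ on $\Omega$, and $h$ differs from $\tilde q$ by a constant plus an error of at most $M^2/2$. By convexity of $P$, we have $p+Q/2\subseteq P$. Thus $\tilde q(x)\ge\frac12\langle y,x-x^*\rangle-1$ for all $y\in Q$ and $x\in\Omega$. It follows that

$$S_t\subseteq x^*+2(t+1)Q^\circ .\tag{5}$$

*Step 4: The search reaches $x^*$.* The function $\mathbb Eh(x+2\zeta)$ is convex on $\Omega$, and its stochastic gradients have second moment $O(R^2)$. By (1) and Markov's inequality, $x_0$ minimizes it to within $1$ with probability at least $1/2$. Assume that this happens. Since $|\Phi(\cdot,2I)-F|\le2+M^2/2$, we get $\tilde q(x_0)\le M^2+5\le2M^2$. So the segment $[x_0,x^*]$ lies in $S_{2M^2}$.

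For $x\in S_{2M^2}$, strong convexity at the midpoint of $[x,x^*]$ gives $|x-x^*|^2\le16R(M^2+1)$. Hence $x+B_1\subseteq\Omega$ for large $R$. A unit step against the gradient, together with $\tilde q\ge-1$, shows that $|\nabla\tilde q(x)|\le2M^2+2$. Therefore $\tilde q\le4M^2$ on $x+B_{1/2}$, and $h\le h(x_0)+6M^2$ there.

Each point of a cell is within $1/2$ of its center. So every cell that meets $[x_0,x^*]$ passes the acceptance test, and these cells form a connected set. Unless the trial is aborted, it queries a point within $1/2$ of $x^*$. That point has error at most $1/8$.

*Step 5: The budget suffices.* All accepted centers lie in $S_{9M^2}$. By (5) and $B_{1/4}\subseteq Q^\circ$, their cells lie in $x^*+(18M^2+4)Q^\circ$. By (2) and (4), the number of these cells is at most

$$d^{d/2}(18M^2+4)^d\,\frac{\omega_d^2}{\mathcal L(P)}\le K_3^dR^{\gamma'd/2},\qquad K_3=K_3(M,\delta).$$

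Take $K=4\max\{K_2,K_3\}$. Then the trial of Step 4 is not aborted, so each trial succeeds with probability at least $\frac12K_2^{-d}R^{-\gamma'd/2}\ge2/W$. All $W$ trials fail with probability at most $e^{-2}<1/3$. ∎
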